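# Quantized Learning Curves in On-line Learning of Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of on-line learning depends on storage. The unknown distribution lives on a fixed lattice of $K+1$ cells, its probabilities are bounded below, and the quadratic error is averaged over a uniform prior. The learner knows the number $N$ of examples, holds a hypothesis at every $N$, and has at most $N^{\rho+o(1)}$ memory states. For $\rho\ge(K+1)/2$ the optimal error is asymptotically $K^2/(mN)$, where $m=\min\{K,\lfloor2\rho-K\rfloor\}$. It is thus a staircase in the storage. For smaller $\rho>0$ the $1/N$ law fails, and the optimal decay exponent is $\min\{2\rho/K,\,(2\rho+K+2)/(2K+3)\}$. The lower bounds hold for every update rule.

---

In the statistical mechanics of learning, the error of an efficient learner is the number of degrees of freedom divided by the number of examples. Suitable on-line rules obey this law although they see each example only once [1].

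For probability distributions, Aida [2] derived such a rule from the field theory of Bialek, Callan and Strong [3]. Its quadratic error, Eq. (17) of Ref. [2], is $V_{\bf p}V_{\bf x}/[(2\pi)^DN]$, where $V_{\bf p}V_{\bf x}/(2\pi)^D$ is the number of lattice cells. Reduced storage is one of the motives given there for on-line learning. The rule, however, carries a real-valued field from one example to the next, and its precision is not counted.

How far can the storage be reduced, and what replaces the universal law when it is? One might expect the error to vary continuously with the number of bits. In this letter we show that degrees of freedom are bought only in whole units. Each costs $\frac12\log_2N$ bits beyond the hypothesis itself, and a fraction of this price does not improve the coefficient of $1/N$. Below the first unit the learning curve has an anomalous exponent, which we also find exactly.

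We fix the lattice and label its cells $0,\dots,K$, with $K\ge1$. Normalization leaves $K$ degrees of freedom. Examples $x_1,x_2,\dots$ are drawn independently from a distribution $Q$ in

$$\mathcal U=\Big\{Q:\ \sum_iQ_i=1,\ Q_i\ge c\Big\},\qquad 0<c<\frac1{K+1}.$$

After $t$ examples the learner is in a state $M_t$, one of $S_t$ possibilities. The state $M_0$ is fixed, and $M_t$ is an arbitrary function of $t$, $M_{t-1}$, $x_t$ and fresh random numbers. As in Ref. [2], the rule may depend on the number of examples, which we call the clock. Only the state carried between examples is counted as storage. We say that the learner has *storage exponent* $\rho$ if $S_t\le t^{\rho+o(1)}$.

The hypothesis $\hat Q_t$ is a positive vector determined by $t$ and $M_t$. We use the quadratic error of the field $\phi=-\ln Q$ from Ref. [2]:

$$d(\hat Q,Q)=\sum_iQ_i(\ln\hat Q_i-\ln Q_i)^2,\qquad \mathcal E_t=\mathbb E\,d(\hat Q_t,Q).\tag{1}$$

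The expectation includes an average over $Q$ uniform in $\mathcal U$. Constants $C$ do not depend on $t$ or $N$, and we write $\|v\|_Q^2=\sum_iv_i^2/Q_i$.

**Theorem.** *Fix $K$, $c$ and $\rho>0$, and consider all learners with storage exponent $\rho$.*

*(a) If $\rho\ge(K+1)/2$, the least possible value of $\limsup_NN\mathcal E_N$ is*

$$\frac{K^2}{m},\qquad m=\min\{K,\lfloor2\rho-K\rfloor\}.\tag{2}$$

*The same holds when the average over $Q$ is replaced by the supremum.*

*(b) If $\rho<(K+1)/2$, the largest $\beta$ for which $\mathcal E_N\le N^{-\beta+o(1)}$ is possible is*

$$\beta(\rho)=\min\Big\{\frac{2\rho}{K},\ \frac{2\rho+K+2}{2K+3}\Big\}.\tag{3}$$

For $K=3$, the coefficient of $1/N$ is $9$ on $2\le\rho<5/2$, then $9/2$ on $5/2\le\rho<3$, and $3$ afterwards. For a single coin, the exponent is $2\rho$ up to $\rho=3/8$ and $(2\rho+3)/5$ from there to $\rho=1$.

We begin with the inequality behind all the lower bounds. It holds on any sample space. Let $Q$ be fixed, and let $\xi(x)\in\mathbb R^K$ have mean zero and covariance at most $\Lambda I$, with $|\xi|\le a$. Put

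$$Z_t=\mathbb E\Big[\sum_{s\le t}\xi(x_s)\,\Big|\,M_t\Big].$$

When $\xi$ is the score of a model, $\mathbb E|Z_t|^2$ is the trace of the Fisher information in the memory.

**Lemma.** *There is a constant $C_K$, depending only on $K$, with the following property. Take $\sigma>0$ and an integer $0\le m<K$. Call a state rare at time $t$ if its probability is at most*

$$p_*=C_K(a/\sigma)^{m+1},$$

*and let $R_t$ be the total probability of the rare states. Then*

$$\big(\mathbb E|Z_N|^2\big)^{1/2}\le\sigma+\Big[\Lambda\sum_{t<N}(m+KR_t)\Big]^{1/2}.\tag{4}$$

*Proof.* We couple the learner to an auxiliary vector $Y$, uniform in the ball of radius $\sigma$ about the origin. A state that is not rare can confine $Y$ in at most $m$ directions. In the other directions, the conditional mean of $Y$ can be made to follow $\xi$ exactly.

Consider any joint law of $Y$ and a state, and condition on a state $i$ of probability $p_i>p_*$. Denote the conditional expectation by $\mathbb E_i$. The set

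$$\mathcal C_i=\{\mathbb E_i[f(Y)Y]:\ |f|\le1,\ \mathbb E_if(Y)=0\}$$

is convex, symmetric and compact. The conditional law of $Y$ has a density. For a unit vector $u$ we may therefore take $f(y)=\operatorname{sign}(u\cdot y-b_u)$, with $b_u$ a conditional median of $u\cdot Y$. This gives

$$\max_{z\in\mathcal C_i}u\cdot z\ \ge\ \mathbb E_i|u\cdot Y-b_u|>0.\tag{5}$$

Hence $\mathcal C_i$ has an interior. By John's theorem [4], it contains a centered ellipsoid whose dilation by $\sqrt K$ contains $\mathcal C_i$.

Put $A=\sqrt K\,a$. We claim that at most $m$ semiaxes of this ellipsoid are shorter than $A$. Otherwise (5) gives $m+1$ orthonormal vectors $u$ with $\mathbb E_i|u\cdot Y-b_u|\le Ka$. By Markov's inequality, with conditional probability at least $1/2$ all of them satisfy $|u\cdot Y-b_u|\le2K^2a$. The unconditional probability of this event is at most a constant, depending on $K$, times $(a/\sigma)^{m+1}$. Choosing $C_K$ to be twice that constant gives $p_i\le p_*$, a contradiction.

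Thus there are orthonormal vectors $v_1,\dots,v_{K-m}$ and functions $f_l$, all depending on $i$, such that

$$|f_l|\le1,\qquad\mathbb E_if_l(Y)=0,\qquad\mathbb E_i[f_l(Y)Y]=Av_l.\tag{6}$$

Let $\Pi_i$ be the orthogonal projection on the span of the $v_l$. For a rare state we take no vectors and set $\Pi_i=0$.

We now construct the joint law of $(M_t,Y)$ by induction, starting from the fixed state $M_0$. Suppose that the law of $(M_{t-1},Y)$ has the correct marginals, and apply (6) to it. Given $M_{t-1}=i$ and $Y=y$, draw the next example from

$$Q(dx)\Big[1+\frac1A\sum_l\big(v_l\cdot\xi(x)\big)f_l(y)\Big],\tag{7}$$

and let the learner update as usual.

The bracket is nonnegative because $\sum_l|v_l\cdot\xi|\le A$. The total mass is one because $\xi$ is centered. By (6), the average of (7) over $y$ given $i$ is $Q(dx)$. Therefore the triple $(M_{t-1},x_t,M_t)$ has the same law as in the true process, while $Y$ remains uniform. Bayes' rule and (6) also give

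$$\mathbb E[Y\mid M_{t-1}=i,\ x_t=x]=\mathbb E_iY+\Pi_i\xi(x).\tag{8}$$

In the true process, $Z_t=\mathbb E[Z_{t-1}+\xi(x_t)\mid M_t]$. Regard $Z_{t-1}$ and $Z_t$ as fixed functions of the states. This identity involves only the law of the triple, so it holds in the coupling too. Put $W_t=Z_t-\mathbb E[Y\mid M_t]$. Since the update does not look at $Y$, Eq. (8) yields

$$W_t=\mathbb E\big[W_{t-1}+(I-\Pi_{M_{t-1}})\xi(x_t)\,\big|\,M_t\big].$$

Conditional expectation contracts the mean square. The cross term vanishes because $x_t$ is independent of $M_{t-1}$. The projection $I-\Pi_i$ has rank $K$ for rare states and rank $m$ for the others. Hence

$$\mathbb E|W_t|^2\le\mathbb E|W_{t-1}|^2+\Lambda(m+KR_{t-1}).$$

Finally $W_0=0$ and $|Z_N-W_N|\le\sigma$, which proves (4). ∎

Two consequences are immediate. If there are at most $w$ states at each time before $N$, then $R_t\le wp_*$. Taking $m=0$ and $\sigma=(Nw)^{1/3}$ gives

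$$\mathbb E|Z_N|^2\le C(Nw)^{2/3}.\tag{9}$$

If $w=N^\nu$ and $\Lambda=1$, we take $m=\lfloor2\nu\rfloor$ and $\sigma=N^{1/2-\epsilon}$ with $\epsilon$ small, and find

$$\mathbb E|Z_N|^2\le\big(\lfloor2\nu\rfloor+o(1)\big)N.\tag{10}$$

For $\lfloor2\nu\rfloor\ge K$ this follows instead from the trivial bound $\mathbb E|Z_N|^2\le\Lambda KN$. Equation (10) extends to any fixed centered $\xi$ with covariance at most $I$, even if it is unbounded. To see this, truncate $\xi$ and center it again. A remainder of mean square $\eta$ changes $Z_N$ by at most $\sqrt{\eta N}$ in $L^2$.

Let us turn to the lower bounds of the theorem. Fix $0<\eta<1$ and a small ball in $\mathcal U$ with center $Q^\circ$. Parametrize it by affine coordinates $\theta\in\mathbb R^K$ that are orthonormal for $\|\cdot\|_{Q^\circ}$. If the radius is small enough, uniformly in $Q^\circ$, the bounded score $\xi=\nabla_\theta\ln Q_\theta$ has covariance at most $(1+\eta)I$.

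Clip each entry of $\hat Q_t$ to its range over the ball, which does not increase $d$. Then project orthogonally, in $\|\cdot\|_{Q^\circ}$, on the plane $\sum_iQ_i=1$. For a small radius this gives an estimate $\hat\theta_t(M_t)$ with

$$|\hat\theta_t-\theta|^2\le(1+\eta)\,d(\hat Q_t,Q_\theta)\tag{11}$$

throughout the ball.

Let $\pi$ be a smooth prior density supported in the ball, with $I_\pi=\int|\nabla\pi|^2/\pi<\infty$. It is bounded by a multiple of the uniform prior, so $\mathbb E_\pi|\hat\theta_t-\theta|^2\le C\mathcal E_t$. If $p_{t,\theta}$ is the law of $M_t$, then $Z_t=\nabla_\theta\ln p_{t,\theta}(M_t)$. Integration by parts gives

$$\mathbb E_\pi\big[(\hat\theta_N-\theta)\cdot(Z_N+\nabla\ln\pi)\big]=K.$$

The Cauchy–Schwarz inequality turns this into the van Trees inequality [5],

$$\mathbb E_\pi|\hat\theta_N-\theta|^2\ge\frac{K^2}{\mathbb E_\pi|Z_N|^2+I_\pi}.\tag{12}$$

An accurate learner must use different states for different $\theta$, and this limits the rare states. For any $\Delta>0$, the event $|\hat\theta_t-\theta|>\Delta$ has probability at most $C\mathcal E_t/\Delta^2$. A given state $i$ satisfies $|\hat\theta_t(i)-\theta|\le\Delta$ only on a set of prior mass at most $C\Delta^K$. Where it is rare, its probability is at most $p_*$. Consequently

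$$\mathbb E_\pi R_t\le\frac{C\mathcal E_t}{\Delta^2}+\frac{CS_t\Delta^K}{\sigma^{m+1}}.\tag{13}$$

By Minkowski's inequality, (4) remains true when $\mathbb E|Z_N|^2$ and $R_t$ are averaged over $\pi$.

For (a) we may assume $\mathcal E_t\le C/t$, since otherwise there is nothing to prove. Let $m$ be given by (2). If $m<K$, then $\kappa=(K+m+1)/2-\rho$ is positive. Choose $\sigma=N^{1/2-\epsilon}$ and $\Delta=N^\epsilon t^{-1/2}$, with $0<\epsilon<\kappa/(2K)$. Since $\rho>K/2$, Eq. (13) gives, uniformly for $1\le t<N$,

$$\mathbb E_\pi R_t\le CN^{-2\epsilon}+N^{-\kappa+2K\epsilon+o(1)}\longrightarrow0.$$

The lemma now gives $\mathbb E_\pi|Z_N|^2\le(1+\eta)mN+o(N)$. For $m=K$ this is the trivial bound. From (11) and (12),

$$\liminf_N N\,\mathbb E_\pi d(\hat Q_N,Q)\ge\frac{K^2}{(1+\eta)^2m}.$$

Translate the prior over all centers for which its ball lies in $\mathcal U$. The integral of these densities over the centers is at most the indicator of $\mathcal U$. We apply Fatou's lemma and then let the radius and $\eta$ tend to zero. The result is $\liminf N\mathcal E_N\ge K^2/m$. The supremum over $Q$ is at least the average, so it obeys the same bound.

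For (b), suppose that $\mathcal E_t\le t^{-\beta+o(1)}$ with $\beta>0$. With probability at least $1/2$, the parameter lies within $C\mathcal E_t^{1/2}$ of one of the $S_t$ estimates. Hence $1\le CS_t\mathcal E_t^{K/2}$, and

$$\omega:=\rho-\beta K/2\ge0.$$

This is the first bound in (3). Next take $m=0$ and $\Delta^{K+2}=\sigma\mathcal E_t/S_t$ in (13). For $1\le t<N$ we obtain

$$\mathbb E_\pi R_t\le C\big(S_t\mathcal E_t^{K/2}/\sigma\big)^{2/(K+2)}\le\big(N^{\omega+o(1)}/\sigma\big)^{2/(K+2)}.$$

Equations (12) and (4) then give

$$N^{\beta-o(1)}\le\mathbb E_\pi|Z_N|^2\le2\sigma^2+C+CN\big(N^{\omega+o(1)}/\sigma\big)^{2/(K+2)}.$$

With $\sigma=N^{\beta/2-\epsilon}$, the first two terms on the right are negligible against the left side. Letting $\epsilon\to0$, we find

$$(K+2)\beta\le K+2+2\omega-\beta.$$

This is $(2K+3)\beta\le2\rho+K+2$, the second bound in (3).

We next construct a learner that attains (2). It keeps $m$ coordinates of an approximate histogram at high precision and the others at low precision, and it rotates their roles. To *round* a number to a grid will mean to move it at random to one of its two neighboring grid points, preserving its mean.

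Time is divided into epochs. One that starts at time $s$ consists of $K$ rounds of $\ell=\lceil s/L\rceil$ steps, where $L=\ln s$. At its start we have a vector $H$ with $\sum_iH_i=s$. The first epoch starts at a fixed large time, with all entries of $H$ equal.

Fix a net in $\mathcal U$ of mesh $1/L$ with $O(L^K)$ points, and let $P$ be its point nearest to $H/s$. For each such $P$, fix an orthonormal basis $\psi_1,\dots,\psi_K$ of the mean-zero functions in $L^2(P)$. These functions are bounded by $c^{-1/2}$. With products taken cell by cell, write

$$H=P\Big(s+\sum_jy_j\psi_j\Big),\qquad Q=P\Big(1+\sum_jb_j\psi_j\Big),\qquad b_j=\mathbb E_Q\psi_j.$$

Only $P$ and $y$ are stored. In round $k$, the indices $k,\dots,k+m-1$ modulo $K$ are active. On receiving $x$, the learner sets

$$y_j\leftarrow y_j+\frac Km\psi_j(x)\tag{14}$$

for each active $j$, and rounds the result to a grid of spacing $1/L$. After each round, and after each change of basis, it rounds all the $y_j$ to a grid of spacing $\sqrt\ell/L$. The next epoch starts from $H=P(s+K\ell+\sum_jy_j\psi_j)$.

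A step changes the represented vector by $O(1)$, and a coarse rounding changes it by $O(\sqrt\ell/L)$. A change of basis leaves it unchanged. Thus $|y_j|\le Cs$ always, and the number of states is at most

$$CL^K(sL)^m\big(sL/\sqrt\ell\big)^{K-m}=s^{(K+m)/2+o(1)}\le s^{\rho+o(1)}.$$

We evaluate the error at fixed $Q$; all estimates are uniform in $\mathcal U$. Each index is active for $m\ell$ steps of an epoch, so the conditional mean gain of $H$ is exactly $K\ell Q$. Hence $H-sQ$ is a bounded initial term plus a sum of martingale differences. These are the centered updates (14) and the rounding errors. They have deterministic bounds whose squares sum to $O(s)$. Azuma's inequality gives $\mathbb E|H-sQ|^4=O(s^2)$, and therefore $\mathbb E|P-Q|=O(1/L)$.

The vectors $P\psi_j$ are orthonormal for $\|\cdot\|_P$. Both $\|v\|_Q^2/\|v\|_P^2$ and $\operatorname{Var}_Q\psi_j$ are at most $1+C|P-Q|$. A step therefore contributes at most $m(K/m)^2+O(1/L)$ to the mean squared $Q$-norm. The coarse roundings contribute $O(\ell/L^2)$ per epoch. Summing, we obtain

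$$\mathbb E\|H-sQ\|_Q^2\le\big(K^2/m+o(1)\big)s.\tag{15}$$

Within an epoch, let $s_j$ be $s$ plus $K/m$ times the number of steps for which $j$ has been active so far. The clock determines $s_j$. Define

$$\tilde Q=P\Big(1+\sum_j\frac{y_j}{s_j}\psi_j\Big).$$

During the epoch, $y_j-s_jb_j$ changes by $O(\sqrt\ell)$ in $L^4$, and $s_j/s=1+O(1/L)$. Hence $\tilde Q-Q=(H-sQ)/s+o(s^{-1/2})$ in $L^4$.

The hypothesis is $\tilde Q$ if all its entries are at least $c/2$, and the uniform distribution otherwise. The second case has probability $O(s^{-2})$ and bounded error. In the first case,

$$d(\tilde Q,Q)\le\|\tilde Q-Q\|_Q^2+C|\tilde Q-Q|^3.$$

By (15), the error at time $N$ is at most $(K^2/m+o(1))/N$ for every $Q\in\mathcal U$. This proves (a).

Attaining (3) requires a different mechanism. Each hypothesis waits for a time slot assigned to its leading digits, so that during the slot the clock stores these digits. The learner then erases some digits to make room for a counter. It learns new digits from the least significant upward, erasing more of the old ones as it goes.

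Put $\beta=\beta(\rho)<1$. We use epochs $[T,2T)$, with $T$ a large power of two, and set

$$n=\Big\lfloor\frac\beta2\log_2T-\log_2\ln T\Big\rfloor,\qquad\delta=2^{-n},\qquad h=\Big\lfloor\min\Big\{\frac{1-\beta}2\log_2T,\ \frac n{K+2}\Big\}\Big\rfloor.$$

At rest, the learner stores $n$ binary digits for each of $Q_1,\dots,Q_K$. These are interleaved into a word of $Kn$ bits, with the most significant first. The initial word is arbitrary. A word, or a prefix padded with zeros, defines a hypothesis by Euclidean projection on $\mathcal U$ in these $K$ coordinates. The error $d$ is then bounded, and it is at most $C$ times the squared distance from the word to $Q$.

In each epoch the word is replaced once, by a *sweep* with stages $j=0,\dots,n-3$. Put

$$w_j=2^{j+4}\delta,\qquad B=512\lceil\ln T\rceil,\qquad\ell_j=B/w_j^2.$$

Both $\ell_j$ and $\ell_jw_j$ are integers. In stage $j$ the learner treats the cells $k=1,\dots,K$ in turn. For each, it counts the occurrences of $k$ among $\ell_j$ new examples, modulo $\ell_jw_j$. This gives the frequency $F_{jk}$ modulo $w_j$. By Hoeffding's inequality,

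$$|F_{jk}-Q_k|\le w_j/16\quad\text{for all }j,k,\tag{16}$$

except with probability at most $2Kne^{-B/128}=O(nT^{-4})$.

Let $q_k=\delta\lfloor F_{0k}/\delta\rfloor$. Stage $0$ determines $q_k$ modulo $w_0$, and (16) gives $|q_k-Q_k|\le2\delta$. For $j\ge1$, the residue of $q_k$ modulo $w_{j-1}$ has two lifts modulo $w_j$. The learner keeps the one closer to $F_{jk}$ on the circle. Under (16) this is the correct one, because

$$|F_{jk}-q_k|\le w_j/16+2\delta<w_j/4.$$

The last modulus is $2$. The final residues, taken in $[0,2)$ and capped at $1-\delta$, form the new word. Under (16) it is within $2\delta$ of $Q$ in each coordinate, whatever the old word was. From one epoch to the next, $n$ increases by zero or one, and we pad the word with zeros when necessary. After the first epoch, the old word is therefore within $4\delta$ of $Q$ in each coordinate, except with probability $O(nT^{-4})$.

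The timing is as follows. Counting in stage $j$ takes $D_j=K\ell_j=4^{-j}D_0$ steps. Except in the last stage, it is followed by a pause of $U_jD_{j+1}$ steps, which we include in stage $j$. Here the $U_j$ are independent and uniform in $\{0,1,2,3\}$.

Measured from the start of the sweep, stage $j$ then begins at a time uniformly distributed over $4^j$ consecutive multiples of $D_j$. It lasts less than $2D_j$. Thus, at any given time, a sweep is in stage $j$ with probability at most $2\cdot4^{-j}$. The clock modulo $D_j$, together with a bounded countdown for the pause, tells the learner where it is within the stage.

A sweep lasts less than $3D_0$. Since $4^{h+n}\le T/\ln^2T$, the epoch contains $4^h$ disjoint slots of this length. The learner sweeps in the slot labeled by the first $2h$ bits of its old word. One flag records whether the sweep has been done. In stage $j$ it retains only the first $K\max\{n-h-j,0\}$ bits of the old word, and uses them as its hypothesis.

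Let us count the states. There are $2^{Kn+1}$ resting states. During a sweep, the first $2h$ old bits are known from the clock. The remaining prefix, the new residues and one counter therefore need at most

$$C\max\{1,2^{K(n-h-j)-2h}\}\cdot2^{Kj}\cdot B\,2^{n-j}\ \le\ CB\max\{2^{Kn},\,2^{(K+1)n-(K+2)h}\}$$

states in stage $j$. Summing over $j$ and inserting $n$ and $h$, we find

$$S_t\le T^{o(1)}\max\big\{T^{\beta K/2},\ T^{[(2K+3)\beta-K-2]/2}\big\}\le T^{\rho+o(1)}.$$

For the error, fix a time $t$ in the epoch. At most one slot is in progress. The words assigned to it lie in a box of volume $4^{-h}$ whose sides are at least $\delta$. If the old word is accurate and belongs to this box, then $Q$ lies in the box enlarged by $4\delta$ on each side. That set has prior mass at most $C4^{-h}$.

The pauses are independent of $Q$ and of the old word. With an accurate old word, the error in stage $j$ is at most $C4^{h+j}\delta^2$. Therefore

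$$\mathcal E_t\le C\delta^2+C\sum_{j=0}^{n-3}4^{-h}\,4^{-j}\,4^{h+j}\delta^2+O(nT^{-4})\le Cn\delta^2=T^{-\beta+o(1)}.$$

This proves (b) and completes the proof of the theorem. ∎

We close with the relation to earlier work. Leighton and Rivest [6] showed that an $S$-state machine without a clock learns a coin with optimal squared error of order $1/S$; Ref. [7] surveys later results. Zhu and Lafferty [8] found exact constants for function estimation when only the final estimate is limited in size.

With a clock, Braverman, Garg and Woodruff [9] proved that estimating the majority of $N$ fair coins with high accuracy needs $\Omega(\log N)$ bits. The use of $\mathbb E|Z_t|^2$ as a measure of progress is taken from them. Braverman, Garg and Zamir [10] located at $N^{-1/3}$ the bias below which detection needs polynomially many states, and determined the number of bits up to a constant factor. Equation (9) gives an explicit law here. The derivative of an acceptance probability is at most the square root of the Fisher information, so distinguishing the biases $\pm\delta$ with constant advantage requires $w\ge\delta^{-3}/(CN)$ states.

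The closest result known to us is due to Wu, Wang and Deng [11]. For Gaussian mean estimation with $w$ states, they bound the trace of the Fisher information by $2N(2\ln w+K)/\ln(N+2)$. For fixed $K$ and $w=N^\nu$, this is $(4\nu+o(1))N$. Equation (10), which covers their model, replaces $4\nu$ by $\lfloor2\nu\rfloor$. Their bound remains useful when $K$ grows with $N$, whereas ours is for fixed $K$. A bound linear in the number of bits cannot give either the steps in (2) or the second branch of (3).

Two further ideas have earlier sources. Comparing a variable with the conditional mean of another under a coupling is the barycentric transport cost of Ref. [12]. Recovering digits from the least significant upward is familiar from Kitaev's phase estimation [13].

The hypothesis must be accurate at all large times for our lower bounds to apply, since (13) is used throughout the stream. The second algorithm also relies on the average over $Q$, and we have not determined the worst-case exponent in the range of (b). Within the stated setting, the theorem gives the limit of the saving in storage that motivates Ref. [2]. The $1/N$ decay survives exactly down to $\rho=(K+1)/2$, and on the way its coefficient takes only the values $K^2/m$ with $m$ an integer.

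---

[1] M. Opper, Phys. Rev. Lett. **77**, 4671 (1996).

[2] T. Aida, Phys. Rev. Lett. **83**, 3554 (1999); cond-mat/9911474.

[3] W. Bialek, C. G. Callan and S. P. Strong, Phys. Rev. Lett. **77**, 4693 (1996).

[4] F. John, in *Studies and Essays Presented to R. Courant* (Interscience, New York, 1948), p. 187.

[5] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[6] F. T. Leighton and R. L. Rivest, IEEE Trans. Inf. Theory **32**, 733 (1986).

[7] T. Berg, O. Ordentlich and O. Shayevitz, "Statistical inference with limited memory: a survey," arXiv:2312.15225.

[8] Y. Zhu and J. Lafferty, "Quantized minimax estimation over Sobolev ellipsoids," arXiv:1503.07368.

[9] M. Braverman, S. Garg and D. P. Woodruff, "The coin problem with applications to data streams," FOCS 2020.

[10] M. Braverman, S. Garg and O. Zamir, "Tight space complexity of the coin problem," FOCS 2021.

[11] Z. Wu, Z. Wang and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, Lemma B.3.

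[12] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, J. Funct. Anal. **273**, 3327 (2017).

[13] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," quant-ph/9511026.
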